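# Conic reformulation is asymptotically free for convex sets with many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The published general constructions turn a $\mu$-self-concordant barrier for a convex set into a barrier for its conic hull with parameter larger than $9.48\,\mu$. We show that this factor disappears for sets described by many constraints. If the barrier is a sum of terms, each of which comes from a logarithmically homogeneous barrier or has parameter at most $\mu_*$, then the conic hull has a logarithmically homogeneous barrier with parameter $\mu+\mathcal O(\sqrt{\mu_*\mu})$. This follows from a theorem on arbitrary barriers, in which the loss is measured by the rate at which the Hessian changes along central paths. A barrier in closed form attains $\mu+\mathcal O(\mu_*^{1/3}\mu^{2/3})$, and this order is sharp for barriers of that form. The closed-form bound also allows partial minimization and superposition with compatible maps, if the nesting depth and the compatibility constants are bounded. Thus, for $\mu_*=o(\mu)$, the convex reformulation of a fractional program preserves the barrier parameter to leading order. For a single barrier with no further structure, we do not remove the constant factor.

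*Key words:* Conic hull; Self-concordant barrier; Barrier parameter; Fractional programming; Laplace transform; Interior-point method

## 1. Conic hulls of sets with many constraints

The *conic hull* of a closed convex set $\mathcal S\subseteq\mathbb R^n$ is

$$\tilde{\mathcal S}=\{(y,t)\in\mathbb R^{n+1}\mid t>0,\ y/t\in\mathcal S\}. \tag{1}$$

An interior-point method has to work with this set once a convex program is put into conic form. The same set occurs in fractional programming. Suppose that $x_1>0$ on $\mathcal S$. The substitution $t=1/x_1$, $y=tx$ of Charnes and Cooper [3] and Schaible [14] gives

$$\inf\{x_2/x_1\mid x\in\mathcal S\}=\inf\{y_2\mid y_1=1,\ (y,t)\in\tilde{\mathcal S}\}, \tag{2}$$

and the problem on the right is convex.

The standard iteration bound for path-following methods is proportional to the square root of the barrier parameter. The price of either reformulation is therefore decided by one question: if $\mathcal S$ has a barrier with parameter $\mu$, how small can the parameter $\nu$ of a barrier for $\tilde{\mathcal S}$ be made? Freund, Jarre and Schaible [5] obtained $\nu=\gamma(\mu)\mu$ with $256/27<\gamma(\mu)<24.37$. This more than triples the iteration bound.

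In applications, a large value of $\mu$ usually comes from a large number of constraints. The set and its barrier then have the form

$$\mathcal S=\{x\mid A_i(x)\in\mathcal S_i,\ i=1,\dots,m\},\qquad F=\sum_{i=1}^mF_i\circ A_i,\qquad \mu=\sum_{i=1}^m\mu_i. \tag{3}$$

Here each $A_i$ is affine, $\mathcal S_i$ is a closed convex set containing no line, and $F_i$ is a barrier for $\mathcal S_i$ with parameter $\mu_i$. We assume that some $x$ satisfies $A_i(x)\in\mathcal S_i^\circ$ for all $i$.

Homogenizing the constraints one at a time also loses a constant factor in general. For example, a convex quadratic constraint has parameter $1$, and the second-order cone has parameter $2$. The usual barriers for the epigraph of the exponential function and for the exponential cone have parameters $2$ and $3$.

We show that the loss need not be paid once per constraint. If $\mu_i\le\mu_*$ for every $F_i$ that is not already logarithmically homogeneous, then one can achieve

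$$\sqrt\nu\le\sqrt\mu+\mathcal O(\sqrt{\mu_*}). \tag{4}$$

Nothing further is assumed about the sets $\mathcal S_i$ or their barriers.

Section 2 collects facts about barriers and introduces the quantity that controls the loss. Section 3 contains the main theorem, which implies (4). Section 4 treats a barrier in closed form. Section 5 gives consequences and states what remains open.

All convex sets below have nonempty interior, and $\mathcal S^\circ$ denotes the interior of $\mathcal S$. A barrier for $\tilde{\mathcal S}$ means a barrier for its closure.

## 2. Self-concordant barrier functions

For a convex $C^3$ function $F$ on $\mathcal S^\circ$, write $\|h\|_x=(D^2F(x)[h,h])^{1/2}$. Following [13], we call $F$ a *$\mu$-self-concordant barrier*, or briefly a *$\mu$-barrier*, if it tends to $\infty$ at the boundary of $\mathcal S$ and

$$|D^3F(x)[h,h,h]|\le2\|h\|_x^3,\qquad |DF(x)[h]|\le\sqrt\mu\,\|h\|_x \tag{5}$$

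for all $x$ and $h$. We always take $\mu\ge1$. The first inequality alone is called self-concordance. A function on a cone is *logarithmically homogeneous of degree $\nu$* if $F(\lambda x)=F(x)-\nu\log\lambda$ for all $\lambda>0$.

**Lemma 1.** (Nesterov and Nemirovskii [13, Chapter 2]) *Let $F$ be a $\mu$-barrier for $\mathcal S$, and let $x\in\mathcal S^\circ$.*

a) *We have $|D^3F(x)[h_1,h_2,h_3]|\le2\|h_1\|_x\|h_2\|_x\|h_3\|_x$. If $\|h\|_x<1$, then $x+h\in\mathcal S^\circ$.*

b) *We have $DF(x)[x'-x]\le\mu$ for $x'\in\mathcal S$, and $\|h\|_x\le-DF(x)[h]$ for every recession direction $h$ of $\mathcal S$.*

c) *If $\mathcal S$ contains no line, then $\nabla^2F$ is positive definite. The conjugate $f(u)=\sup_x(u^Tx-F(x))$ is then finite exactly on the open cone $\mathcal U$ of vectors $u$ with $u^Th<0$ for all nonzero recession directions $h$. It is self-concordant, tends to $\infty$ at $\partial\mathcal U$, and satisfies $D^2f(u)[u,u]\le\mu$.*

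d) *A self-concordant function on the interior of a convex cone that tends to $\infty$ at the boundary and is logarithmically homogeneous of degree $\nu$ is a $\nu$-barrier. If the closed cone is pointed, then the conjugate function is a barrier of the same kind, with the same degree, for the polar cone.*

The following quantity will determine the cost of passing to the conic hull.

**Definition 2.** *Let $F$ be a barrier for a set containing no line, and put $N(x)=\nabla^2F(x)^{-1}\nabla F(x)$. The drift $\delta(F)$ is the least number $\delta$ such that*

$$|D^3F(x)[N(x),h,h]|\le\delta\,\|h\|_x^2\quad\text{for all }x\text{ and }h.$$

A central path is a curve with $\nabla F(x(\tau))=\tau u$, and it satisfies $\tau x'(\tau)=N(x(\tau))$. So the drift bounds the relative change of the Hessian along central paths, per unit of $\log\tau$.

**Lemma 3.** *Every $\mu$-barrier for a set containing no line has drift at most $2\sqrt\mu$. If it is logarithmically homogeneous, its drift is $2$. The drift of $F_1(x^1)+\dots+F_m(x^m)$ on a Cartesian product is $\max_i\delta(F_i)$.*

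*Proof.* The first claim follows from Lemma 1 a) and $\|N(x)\|_x\le\sqrt\mu$. Logarithmic homogeneity gives $N(x)=-x$ and $D^3F(x)[x,h,h]=-2\|h\|_x^2$. On a product, $N$ and all derivatives split into blocks. □

Under products, parameters add up and drifts do not. This is the source of (4).

## 3. Main result

The published general constructions use barriers of the form

$$F^+(y,t)=\vartheta F(y/t)-\nu\log t. \tag{6}$$

Nesterov and Nemirovskii [13, Proposition 5.1.4] obtained $\nu=800\mu$. Freund, Jarre and Schaible [5] found the best coefficients that can be deduced from (5). Nesterov [12] gave a shorter proof with $\nu=(3.08\sqrt\mu+3.57)^2$. Hildebrand [8] characterized the functions that extend to logarithmically homogeneous self-concordant functions, and he uses the factor of [5] to pass from general barriers to this class. The methods of [9, 11] avoid the conic reformulation altogether.

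Smaller losses are known for particular sets. These include the cube [7], sets defined by powers and exponentials [2, 12, 15], and sets defined by operator concave functions [4].

Our main construction is not of the form (6). We integrate the exponential of the conjugate barrier along rays. The use of a logarithmic Laplace transform, and of moment inequalities for log-concave densities, is borrowed from the universal and entropic barriers [1, 6]. Those integrals range over all variables and lead to a parameter of the order of the dimension. Ours has a single variable, the parameter of the central path.

**Theorem 4.** *There is an absolute constant $C_0$ with the following properties.*

a) *Let $\mathcal S$ contain no line, and let $F$ be a $\mu$-barrier for $\mathcal S$. Then $\tilde{\mathcal S}$ has a logarithmically homogeneous barrier with parameter*

$$\nu\le\mu+C_0\,(\delta(F)+2)\sqrt\mu.$$

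b) *Let $\mathcal S$ and $\mu$ be as in (3), and let $\mu_*\ge1$. Suppose that each $F_i$ is logarithmically homogeneous or satisfies $\mu_i\le\mu_*$. Then $\tilde{\mathcal S}$ has a logarithmically homogeneous barrier with parameter*

$$\nu\le\mu+4C_0\sqrt{\mu_*\mu}.$$

*Proof.* We prove a) in four steps and then deduce b).

Put $\Delta=\delta(F)+2$, so that $2\le\Delta\le4\sqrt\mu$. Two absolute constants $R\ge T\ge1$ will be fixed in Step 4. Set

$$\kappa=R\Delta\sqrt\mu,\qquad k=\kappa/T,\qquad \varepsilon=\Delta/\sqrt k.$$

Then $k\ge R/T$ and

$$\varepsilon^2=\frac TR\,\frac{\Delta}{\sqrt\mu}\le\frac{4T}R. \tag{7}$$

We assume that $R/T$ exceeds a sufficiently large absolute constant. In particular, $k\ge400$ and $\varepsilon\le1/10$. The letter $C$ denotes absolute constants that do not depend on $R$ or $T$ and may change from line to line.

*Step 1: a function on the dual cone.* Let $f$ and $\mathcal U$ be as in Lemma 1 c), let $s(u)=\max_{x\in\mathcal S}u^Tx$, and put

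$$\mathcal D=\{(u,z)\mid u\in\mathcal U,\ z>s(u)\}.$$

A pair $(u,z)$ lies in $\mathcal D$ exactly when $tz-u^Ty>0$ for all nonzero $(y,t)$ in the closure of $\tilde{\mathcal S}$. Thus $\mathcal D$ is the interior of the dual cone, up to the sign of $u$. On $\mathcal D$ define

$$\Psi(u,z)=T\log\int_0^\infty e^{g(\tau)/T}\,d\tau,\qquad g(\tau)=f(\tau u)-\tau z+(\mu+\kappa)\log\tau. \tag{8}$$

A change of the integration variable shows that $\Psi$ is logarithmically homogeneous of degree $\mu+\kappa+T$.

The point $x(\tau)=\nabla f(\tau u)$ satisfies $0\le s(u)-u^Tx(\tau)\le\mu/\tau$ by Lemma 1 b). With $a=z-s(u)>0$, this and Lemma 1 c) give

$$\frac\kappa\tau-a\le g'(\tau)\le\frac{\mu+\kappa}\tau-a,\qquad g''(\tau)\le-\frac\kappa{\tau^2}. \tag{9}$$

Hence the integrand in (8) is $\mathcal O(\tau^k)$ near $0$ and decays exponentially at infinity.

The function $\Psi$ tends to $\infty$ at the boundary of $\mathcal D$. If $u$ tends to a point of $\partial\mathcal U$, then $f(\tau u)\to\infty$ for each $\tau$, and Fatou's lemma applies. At any other boundary point, $a\to0$ while $g(1)$ stays bounded. By (9), the integral is at least $e^{g(1)/T}T/a$, so it again tends to $\infty$.

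Fix a nonzero direction $(v,\zeta)$. The first three derivatives of $g(\tau)$ with respect to $(u,z)$ in this direction are

$$g_1=\tau\big(Df(\tau u)[v]-\zeta\big),\qquad g_2=\tau^2D^2f(\tau u)[v,v],\qquad g_3=\tau^3D^3f(\tau u)[v,v,v].$$

At a pair $u=\nabla F(x)$, put $M=\nabla^2F(x)^{-1}$. Then $\nabla^2f(u)=M$, $Mu=N(x)$, and

$$D^3f(u)[u,v_1,v_2]=-D^3F(x)[N(x),Mv_1,Mv_2].$$

So the symmetric bilinear form $D^3f(u)[u,\cdot,\cdot]$ has norm at most $\delta(F)$ relative to $\nabla^2f(u)$. With primes denoting derivatives in $\tau$, we have

$$\tau g_2'=2g_2+D^3f(\tau u)[\tau u,\tau v,\tau v],$$

$$\tau^2g_1''=2D^2f(\tau u)[\tau u,\tau v]+D^3f(\tau u)[\tau u,\tau u,\tau v].$$

Together with Lemma 1 c), these identities yield

$$|g_3|\le2g_2^{3/2},\qquad |\tau g_2'|\le\Delta g_2,\qquad |\tau^2g_1''|\le\Delta\sqrt{\mu g_2}. \tag{10}$$

In particular, $g_1$ and $g_2$ are $\mathcal O(\max\{\tau,1/\tau\}^{\Delta})$, locally uniformly in $(u,z)$. Since $k\ge100\Delta^2>3\Delta$, we may differentiate (8) three times under the integral sign.

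Let $p$ be the probability density proportional to $e^{g/T}$, and let $\mathbb E$ denote expectation under $p$. Put $L=g_1-\mathbb Eg_1$ and $V=\mathbb EL^2$. The second and third derivatives of $\Psi$ in the direction $(v,\zeta)$ are

$$d_2=\mathbb Eg_2+\frac VT,\qquad d_3=\mathbb Eg_3+\frac3T\operatorname{Cov}(g_2,L)+\frac{\mathbb EL^3}{T^2}. \tag{11}$$

Here $d_2>0$, because $g_2>0$ if $v\ne0$, and $V>0$ if $v=0$.

*Step 2: concentration.* By (9), the density $p$ is log-concave and has a unique maximizer. By homogeneity, we may rescale $(u,z)$ so that this maximizer is $\tau=1$. Put

$$X=\sqrt k\,|\log\tau|,\qquad w=1/p(1).$$

We claim that

$$\mathbb Ee^X\le C,\qquad w\le C/\sqrt k. \tag{12}$$

Let $p_0(\tau)=(\tau e^{1-\tau})^k$. By (9), the function $\log(p/p_0)$ is concave, and its derivative vanishes at $1$. Thus $p/p_0$ is nonincreasing as $\tau$ moves away from $1$, while $e^X$ increases. By Chebyshev's integral inequality, the conditional expectation of $e^X$ on either side of $1$ is at most $\int e^Xp_0/\int p_0$, with both integrals taken over that side.

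Substitute $\tau=e^{\lambda/\sqrt k}$. Then

$$-\log p_0\ge\tfrac13\min\{\lambda^2,\sqrt k\,|\lambda|\},$$

and $-\log p_0\le\lambda^2$ for $|\lambda|\le1$. As $k\ge400$, both integrals therefore lie between two positive absolute multiples of $1/\sqrt k$. This proves the first bound in (12). The second follows from $w=\int p/p(1)\le\int p_0$.

By (10), we have $e^{-\varepsilon X}g_2(1)\le g_2\le e^{\varepsilon X}g_2(1)$. Hence (12) gives

$$g_2(1)\le C\,\mathbb Eg_2,\qquad \operatorname{Var}g_2\le g_2(1)^2\,\mathbb E(\varepsilon Xe^{\varepsilon X})^2\le C\varepsilon^2(\mathbb Eg_2)^2. \tag{13}$$

For $v\neq0$, apply the inequality $Z^{3/2}\le(Z+Z^2)/2$ to $Z=g_2/\mathbb Eg_2$. We obtain

$$|\mathbb Eg_3|\le2\,\mathbb Eg_2^{3/2}\le(2+C\varepsilon^2)(\mathbb Eg_2)^{3/2}. \tag{14}$$

This also holds for $v=0$, where all terms vanish.

*Step 3: the third moment of $L$.* Put $\eta=\Delta\sqrt{\mu g_2(1)}/k$. From (10) and $\tau^{-2}\le e^{\varepsilon X}$ we get

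$$|L''|\le k\eta\,e^{2\varepsilon X}. \tag{15}$$

We show that

$$\mathbb E|L|^3\le C\big(V^{3/2}+\eta V+\varepsilon^2\eta^3\big). \tag{16}$$

Since $p$ is unimodal and has integral $1$, we have $p(1\pm ew)\le p(1)/e$. By concavity, $\log p$ falls at rate at least $1/(ew)$ beyond these two points. Let $r=10ew$, and let $J$ be the interval $|\tau-1|\le ew+2r$. By (12) and our assumption on $R/T$, the interval $J$ lies in $[1/2,2]$, and $X\le C$ on $J$.

For $\tau\notin J$, let $\tau_1$ and $\tau_2$ be the points obtained by moving $\tau$ towards $1$ by $r$ and by $2r$. Then

$$p(\tau)\le e^{-10}p(\tau_j),\qquad j=1,2. \tag{17}$$

In particular, the complement of $J$ has probability at most $e^{-10}$.

We first estimate $L$ on $J$. By Chebyshev's inequality, the set of $\tau\in J$ with $|L(\tau)|\le2\sqrt V$ has probability at least $1/2$. Since $p\le1/w$, this set contains two points at distance at least $w/4$. Compare $L$ with its linear interpolant at these points. As $J$ has length $Cw$, (15) gives

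$$|L|\le C(\sqrt V+k\eta w^2)\le C(\sqrt V+\eta)\quad\text{on }J.$$

So $J$ contributes at most $C(\sqrt V+\eta)V$ to $\mathbb E|L|^3$.

For $\tau\notin J$, a second difference and (15) give

$$|L(\tau)|\le2|L(\tau_1)|+|L(\tau_2)|+b(\tau),\qquad b(\tau)=r^2k\eta\,e^{2\varepsilon X}\le C\eta\,e^{2\varepsilon X}.$$

We distinguish three cases.

- If $|L|>2b$, then $|L(\tau)|^3\le216\,(|L(\tau_1)|^3+|L(\tau_2)|^3)$. By (17), these points contribute at most $432\,e^{-10}\,\mathbb E|L|^3\le\frac12\mathbb E|L|^3$.
- If $|L|\le2b$ and $\varepsilon X\le1$, then $|L|^3\le C\eta L^2$. These points contribute at most $C\eta V$.
- If $|L|\le2b$ and $\varepsilon X>1$, then $|L|^3\le C\eta^3(\varepsilon X)^2e^{6\varepsilon X}\le C\varepsilon^2\eta^3e^X$. By (12), these points contribute at most $C\varepsilon^2\eta^3$.

Since $\mathbb E|L|^3$ is finite by Step 1, adding the contributions proves (16).

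*Step 4: self-concordance.* Put $A^2=\mathbb Eg_2$ and $B^2=V/T$ with $A,B\ge0$. Scale the direction so that $d_2=A^2+B^2=1$. By (13) and the definition of $k$, we have $\eta\le CTA/R$. Insert (13), (14) and (16) into (11), and use $R\ge T\ge1$. This gives, with an absolute constant $C_1\ge1$,

$$|d_3|\le2A^3+C_1\Big(\varepsilon^2+\varepsilon B+\frac{B^2}{\sqrt T}+\frac{B^2}R\Big).$$

Now fix $T=4C_1^2$. Then fix $R\ge2C_1$ so large that the assumption on $R/T$ holds. Since $2A^3\le2-2B^2$, we obtain

$$|d_3|\le2-B^2+C_1\varepsilon B+C_1\varepsilon^2\le2(1+C_2\varepsilon^2)$$

for an absolute constant $C_2$.

Therefore $\vartheta\Psi$ is self-concordant for $\vartheta=(1+C_2\varepsilon^2)^2$. It is logarithmically homogeneous of degree

$$\nu=(1+C_2\varepsilon^2)^2\,(\mu+R\Delta\sqrt\mu+T).$$

By (7) and $2\le\Delta\le4\sqrt\mu$, this is at most $\mu+C_0\Delta\sqrt\mu$ for an absolute constant $C_0$. By Lemma 1 d),

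$$\Psi^+(y,t)=\sup_{(u,z)\in\mathcal D}\big(u^Ty-zt-\vartheta\Psi(u,z)\big)$$

is a logarithmically homogeneous $\nu$-barrier for $\tilde{\mathcal S}$. This proves a).

For b), apply a) to the barrier $\sum_iF_i(x^i)$ on $\mathcal S_1\times\dots\times\mathcal S_m$. Its parameter is $\mu$, and its drift is at most $2\sqrt{\mu_*}$ by Lemma 3. Compose the resulting barrier with the linear map

$$(y,t)\mapsto\big(tA_1(y/t),\dots,tA_m(y/t),\,t\big).$$

This gives a barrier for $\tilde{\mathcal S}$ with the same degree. □

## 4. A barrier in closed form

The barrier of Theorem 4 involves conjugation and a one-dimensional integral. We now show that the simple formula (6) is also asymptotically lossless, with a larger error term. The argument extends to the standard rules for building barriers [10, 13]. It therefore covers large blocks that are neither sums of small barriers nor homogeneous.

Let $F$ be a $\mu$-barrier for $\mathcal S$, which may now contain lines. For $x\in\mathcal S^\circ$, $h\in\mathbb R^n$ and $\sigma\in\mathbb R$, write $\pi_1=DF(x)[h]$, $\pi_2=\|h\|_x$ and $\pi_3=D^3F(x)[h,h,h]$. Put

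$$F^0(y,t)=F(y/t)-\mu\log t.$$

As computed in [5, 13], the second and third derivatives of $F^0$ at $(x,1)$ in the direction $(h-\sigma x,-\sigma)$ are

$$q_2=\pi_2^2+2\sigma\pi_1+\mu\sigma^2,\qquad q_3=\pi_3+6\sigma\pi_2^2+6\sigma^2\pi_1+2\mu\sigma^3. \tag{18}$$

By (5), $q_2$ is a positive semidefinite quadratic form in $(h,\sigma)$. We also use the seminorm

$$|h|_x=\inf\{1/\lambda\mid\lambda>0,\ x\pm\lambda h\in\mathcal S\},$$

which satisfies $|h|_x\le\|h\|_x$ by Lemma 1 a).

**Definition 5.** *A $\mu$-barrier is of type $(\rho,\omega)$, where $\rho,\omega\ge0$, if for all $x$, $h$ and $\sigma$,*

$$|q_3|\le2q_2^{3/2}+3\rho|\sigma|q_2+\omega|\sigma|^3,\qquad |h|_x\le\sqrt{q_2}+\rho|\sigma|. \tag{19}$$

We recall the superposition rule in the form given in [10]. Let $F_1$ be a $\mu_1$-barrier for $\mathcal G$, and let $F_2$ be a $\mu_2$-barrier for $\mathcal Q$. Let $\mathcal K$ be a closed convex cone of recession directions of $\mathcal Q$, and let $\beta\ge1$. A $C^3$ map $\xi$ on $\mathcal G^\circ$ is *$\beta$-compatible* if

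$$-D^2\xi(x)[h,h]\in\mathcal K,\qquad \pm D^3\xi(x)[h,h,h]-3\beta|h|_xD^2\xi(x)[h,h]\in\mathcal K,$$

where $|h|_x$ refers to $\mathcal G$. If $\xi^{-1}(\mathcal Q^\circ)$ is nonempty, then the *superposition* $F_2\circ\xi+\beta^2F_1$ is a $(\mu_2+\beta^2\mu_1)$-barrier for its closure.

**Lemma 6.** *Each barrier below is taken with its usual parameter.*

a) *Every $\mu$-barrier is of type $\big(3(\sqrt\mu+1),\ 5\mu(\sqrt\mu+1)\big)$.*

b) *A logarithmically homogeneous barrier is of type $(1,0)$.*

c) *Affine substitution preserves the type. Multiplication by $\lambda\ge1$ changes $(\rho,\omega)$ to $(\rho,\lambda\omega)$.*

d) *A sum of barriers of types $(\rho_i,\omega_i)$ is of type $(\max_i\rho_i,\sum_i\omega_i)$.*

e) *Partial minimization over bounded fibres preserves the type.*

f) *If $F_1$ and $F_2$ are of types $(\rho_1,\omega_1)$ and $(\rho_2,\omega_2)$, then their superposition is of type $(\rho_2+\beta\rho_1+1,\ \omega_2+\beta^2\omega_1)$.*

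*Proof.* a) Put $A=\sqrt{q_2}$ and $r=\sqrt\mu\,|\sigma|$. From (5) we get $q_2\ge(\pi_2-r)^2$, so $|h|_x\le\pi_2\le A+r$. Eliminating $\pi_1$ from (18) gives

$$q_3=\pi_3+\sigma(3\pi_2^2+3A^2-r^2).$$

Hence

$$|q_3|\le2A^3+(r+|\sigma|)(6A^2+6Ar+2r^2)\le2A^3+(\sqrt\mu+1)|\sigma|(9A^2+5r^2).$$

b) Here $F^0(y,t)=F(y)$, so $|q_3|\le2q_2^{3/2}$ and $q_2=\|h-\sigma x\|_x^2$. Since $|x|_x\le1$, we also have $|h|_x\le\sqrt{q_2}+|\sigma|$.

c), d) The quantities $q_2$ and $q_3$ commute with affine substitution and are linear in the pair $(F,\mu)$. For an intersection, $|h|_x$ is the largest of the individual seminorms. The claims follow from $\lambda\le\lambda^{3/2}$ and $\sum a_i^{3/2}\le(\sum a_i)^{3/2}$ for $a_i\ge0$.

e) Let $F(x)=\min_zG(x,z)$. Then $F^0(y,t)=\min_zG^0(y,z,t)$, and the Hessian in $z$ is positive definite. Lift a direction in $(y,t)$ by the derivative of the minimizer. By the optimality condition and its derivative, the second and third derivatives of $F^0$ equal those of $G^0$ in the lifted direction. The value of $\sigma$ is unchanged, and projection does not increase the seminorm $|\cdot|$.

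f) Put $l=D\xi[h]$, $\Xi=-D^2\xi[h,h]$ and $w=-DF_2[\Xi]$. By Lemma 1 b), the form $-DF_2$ is nonnegative on $\mathcal K$, and $\|\Xi\|_{\xi(x)}\le w$. Let $q_j^{(1)}$ denote (18) for $F_1$ and $(h,\sigma)$, and let $q_j^{(2)}$ denote (18) for $F_2$ and $(l,\sigma)$. Set $A=(q_2^{(2)})^{1/2}$ and $B=\beta(q_2^{(1)})^{1/2}$. The chain rule gives $q_2=A^2+w+B^2$ and

$$q_3=q_3^{(2)}+\beta^2q_3^{(1)}-3\big(D^2F_2[l,\Xi]-\sigma w\big)+3\sigma w+DF_2\big[D^3\xi[h,h,h]\big].$$

The expression in large parentheses is the bilinear form of $q_2^{(2)}$ evaluated at $(l,\sigma)$ and $(\Xi,0)$. By the Cauchy–Schwarz inequality, its modulus is at most $Aw$. By compatibility, the last term has modulus at most

$$3\beta|h|_xw\le3(B+\beta\rho_1|\sigma|)w.$$

In the resulting bound for $|q_3|$, the terms without a factor $|\sigma|$ add up to at most

$$2A^3+2B^3+3w(A+B)=3q_2(A+B)-(A+B)^3\le2q_2^{3/2}.$$

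The remaining terms are

$$3|\sigma|\big(\rho_2A^2+\rho_1B^2+(\beta\rho_1+1)w\big)+(\omega_2+\beta^2\omega_1)|\sigma|^3.$$

This proves the first inequality in (19).

For the second inequality, put $a=|l|_{\xi(x)}$ and $b=\beta|h|_x$, with the seminorms of $\mathcal Q$ and $\mathcal G$. By (19) for $F_1$ and $F_2$,

$$(a^2+w+b^2)^{1/2}\le\sqrt{q_2}+(\rho_2+\beta\rho_1)|\sigma|.$$

The left side is even and homogeneous of degree one in $h$. So it suffices to show that $a^2+w+b^2<1$ implies $\xi(x+h)\in\mathcal Q^\circ$. Note that $x+h\in\mathcal G^\circ$, because $b<1$.

Let $\ell$ be an affine function with $\ell\ge0$ on $\mathcal Q$ and $\ell(\xi(x))=1$. Put $\phi(\tau)=\ell(\xi(x+\tau h))$ for $0\le\tau\le1$. The linear part of $\ell$ is nonnegative on $\mathcal K$ and bounded in modulus by $|\cdot|_{\xi(x)}$. Hence $\phi$ is concave, $\phi'(0)\ge-a$, and $|\phi''(0)|\le w$.

Since $\beta|h|_{x+\tau h}\le b/(1-\tau b)$, compatibility gives $|\phi'''|\le3b|\phi''|/(1-\tau b)$. Therefore $|\phi''|\le w(1-\tau b)^{-3}$, and integrating twice yields

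$$\phi(1)\ge1-a-\frac w{2(1-b)}>\frac{(1-a-b)^2}{2(1-b)}\ge0.$$

As $\ell$ was arbitrary, $\xi(x+h)\in\mathcal Q^\circ$. □

**Theorem 7.**

a) *Let $F$ be a $\mu$-barrier of type $(\rho,\omega)$ for $\mathcal S$, and let $\kappa\ge(1+(\omega/2)^{1/3})^2$. Then (6) is a logarithmically homogeneous $\nu$-barrier for $\tilde{\mathcal S}$ when*

$$\vartheta=\Big(1+\frac{\rho^2}{2\kappa}\Big)^2,\qquad\nu=\vartheta\,(\mu+\kappa). \tag{20}$$

b) *Let $F$ be assembled by the operations in Lemma 6 c)–f) from logarithmically homogeneous barriers and from barriers with parameter at most $\mu_*$, where $1\le\mu_*\le\mu$. Suppose that superpositions are nested at most $d$ deep and have $\beta\le\beta_0$. Then a barrier of the form (6) achieves*

$$\nu\le\mu+C(d,\beta_0)\,\mu_*^{1/3}\mu^{2/3},$$

*where the constant depends only on $d$ and $\beta_0$.*

c) *For every $\mu_*\ge2$ and every integer $m\ge1$, there is a sum $F$ of barriers with parameters at most $\mu_*$ and total parameter $\mu=m\mu_*+1$ such that every barrier of the form (6) has*

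$$\nu\ge\mu+\tfrac15\,\mu_*m^{2/3}.$$

*Thus the order of the error term in b) is best possible for barriers of the form (6).*

*Proof.* a) We have $F^+=\vartheta(F^0-\kappa\log t)$. The convex function $F^0$ is bounded below on bounded sets, and $\kappa>0$. It follows that $F^+$ tends to $\infty$ at all boundary points, including those with $t=0$.

By homogeneity, it suffices to check self-concordance at $t=1$. Put $A=\sqrt{q_2}$ and $B=\sqrt\kappa\,|\sigma|$. The second derivative of $F^0-\kappa\log t$ is $A^2+B^2$. The condition on $\kappa$ implies $\omega+2\kappa\le2\kappa^{3/2}$. By (19), the third derivative therefore has modulus at most

$$2A^3+2B^3+3\rho A^2B/\sqrt\kappa. \tag{21}$$

If $A=B=0$, there is nothing to prove. Otherwise, normalize so that $A^2+B^2=1$. Then

$$2-2A^3-2B^3=2A^2B^2\Big(\frac1{1+A}+\frac1{1+B}\Big)\ge\frac{8A^2B^2}{2+\sqrt2}\ge\frac94A^2B^2.$$

Consequently, (21) is at most

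$$2+A^2\Big(\frac{3\rho B}{\sqrt\kappa}-\frac94B^2\Big)\le2+\frac{\rho^2}\kappa=2\sqrt\vartheta.$$

Hence $F^+$ is self-concordant, and Lemma 1 d) applies.

b) By Lemma 6 and induction over the construction, $F$ is of type $(\rho,\omega)$ with

$$\rho=6(2+\beta_0)^d\sqrt{\mu_*},\qquad\omega=10\sqrt{\mu_*}\,\mu.$$

Take $\kappa=\max\{\rho\sqrt\mu,\ (1+(\omega/2)^{1/3})^2\}$ in a). Then $\vartheta=1+\mathcal O(\sqrt{\mu_*/\mu})$ and $\kappa=\mathcal O(\mu_*^{1/3}\mu^{2/3})$, with constants depending only on $d$ and $\beta_0$.

c) Choose a smooth convex function $\phi$ that vanishes on $(-\infty,-1]$, is affine on $[1,\infty)$, and satisfies $|\phi'''|\le\phi'''(0)=1$. For small $\epsilon>0$ and $x>0$, put

$$\psi(x)=x-\tfrac12\sqrt{\mu_*}\,\epsilon^3\phi\Big(\frac{x-1}\epsilon\Big),\qquad G(x)=-\mu_*\log\psi(x).$$

Since $\psi$ is positive and concave, $G$ satisfies the second inequality in (5) with parameter $\mu_*$. Outside $[1-\epsilon,1+\epsilon]$, the function $\psi$ is affine, so $G$ is self-concordant there. Inside this interval,

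$$G''=\mu_*+\mathcal O(\epsilon),\qquad |G'''|\le\mu_*\big(2+\tfrac12\sqrt{\mu_*}\big)+\mathcal O(\epsilon).$$

As $2+\frac12\sqrt{\mu_*}<2\sqrt{\mu_*}$, the function $G$ is a $\mu_*$-barrier for small $\epsilon$.

Let $F(x)=-\log x_0+\sum_{i=1}^mG(x_i)$, and suppose that (6) is a barrier. Its restriction to a line in the direction of $y_0$ shows that $\vartheta\ge1$. At $x=h=(1,\dots,1)$ and $\sigma=1$, formula (18) gives

$$q_2=\mathcal O(\epsilon),\qquad q_3=\tfrac12m\mu_*^{3/2}+\mathcal O(\epsilon).$$

Fix $\epsilon$ so small that $q_2\le1/10$ and $q_3-2q_2\ge m\mu_*^{3/2}/4$. The second and third derivatives of (6) in the corresponding direction are

$$d_2=\vartheta q_2+\nu-\vartheta\mu,\qquad d_3=2d_2+\vartheta(q_3-2q_2).$$

From $d_2\ge0$ and $d_3\le2d_2^{3/2}$ we get $d_2\ge\mu_*m^{2/3}/4$. Hence

$$\nu=d_2+\vartheta(\mu-q_2)\ge\mu+\tfrac14\mu_*m^{2/3}-\tfrac1{10}\ge\mu+\tfrac15\mu_*m^{2/3}.\qquad\square$$

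## 5. Discussion

For a fractional program with constraints (3), restrict any of the new barriers to the hyperplane $y_1=1$. This gives a barrier for the convex reformulation (2). It was shown in [5] that the resulting rate of convergence has the same order as for a linear objective over $\mathcal S$. If $\mu_*=o(\mu)$, the short-step bounds on the number of iterations per halving of the optimality gap now agree in their leading constants as well.

We have not tried to make $C_0$ small, but the closed form already gives a gain at moderate sizes. For a sum of barriers with parameters at most $2$, formula (20) with the smallest admissible $\kappa$ gives the following ratios $\nu/\mu$.

| $\mu$ | $10^2$ | $10^4$ | $10^6$ | $\infty$ |
|---|---|---|---|---|
| Freund, Jarre and Schaible [5] | 10.70 | 9.60 | 9.49 | 256/27 |
| Theorem 7 | 3.17 | 1.20 | 1.04 | 1 |

On the examples of Theorem 7 c) with large $m$, the barrier of Theorem 4 is better than every barrier of the form (6) built from $F$. The excess $\nu-\mu$ drops from order $\mu_*m^{2/3}$ to order at most $\mu_*m^{1/2}$.

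There is also a consequence for the best possible barriers. Let $\mu^{\rm opt}(\mathcal S)$ be the infimum of the parameters of all barriers for $\mathcal S$. Let $\nu^{\rm opt}(\mathcal S)$ be the corresponding infimum over logarithmically homogeneous barriers for $\tilde{\mathcal S}$.

**Corollary 8.** *For every closed convex set $\mathcal S$ with nonempty interior that contains no line, the Cartesian powers $\mathcal S^m$ satisfy*

$$\lim_{m\to\infty}\frac{\nu^{\rm opt}(\mathcal S^m)}{\mu^{\rm opt}(\mathcal S^m)}=1.$$

*Proof.* Restriction to $t=1$ shows that the ratio is at least $1$. The sequence $\mu^{\rm opt}(\mathcal S^m)$ is subadditive, and it is finite because the universal barrier exists [13]. It is at least $m$ by [13, Proposition 2.3.6], since $\mathcal S^m$ has an affine section that is a product of $m$ segments or rays. Hence $\mu^{\rm opt}(\mathcal S^m)/m$ converges to a limit that is at least $1$.

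For fixed $j$, split $\mathcal S^m$ into copies of $\mathcal S^j$ and fewer than $j$ copies of $\mathcal S$. Theorem 4 b) gives

$$\limsup_{m\to\infty}\frac{\nu^{\rm opt}(\mathcal S^m)}m\le\frac{\mu^{\rm opt}(\mathcal S^j)}j.$$

Letting $j\to\infty$ completes the proof. □

Two questions are not settled here. First, Theorem 7 c) concerns only the form (6), and we do not prove that the error term in Theorem 4 b) is necessary for arbitrary barriers. Second, for a single barrier with no structure, our bound on the drift is $2\sqrt\mu$, and Theorem 4 a) then gives only $\nu=\mathcal O(\mu)$. We do not know whether $\nu^{\rm opt}(\mathcal S)\le(1+o(1))\,\mu^{\rm opt}(\mathcal S)$ holds for all convex sets as $\mu^{\rm opt}(\mathcal S)\to\infty$. By Theorem 4 a), in any sequence of counterexamples every nearly optimal barrier would need drift of order $\sqrt\mu$, the largest order that self-concordance allows.
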